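# Ranks Needed for Spectral Equivalence of Matrices from the Fast Dense Matrix Method on Analytic Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the $n$-by-$n$ Galerkin matrix $B$ of the logarithmic integral equation of the first kind on an analytic closed curve, with piecewise constant elements on a uniform parameter mesh. The optimal circulant preconditioner is known to be spectrally equivalent to $B$. In computations, however, $B$ is replaced by a matrix $A$ whose far blocks have rank $k$. We ask how large $k$ must be for $A$ to inherit this property. The usual perturbation argument requires $k$ of order $\log n$. We prove that a blockwise error $\varepsilon$, measured together with its scaled differences, gives a relative error $O(\varepsilon\log^{3/2}n)$ in the energy norm, and that the exponent $3/2$ is sharp. Hence $k=O(\log\log n)$ suffices for Chebyshev interpolation and for truncated singular value decompositions. With any fixed $k\ge4$, both give indefinite matrices for all large $n$. For Chebyshev interpolation on a uniformly parametrized circle, the threshold is $k\sim 3\log\log n/(2\log(3+\sqrt8))$. Finally, we modify the sampling so that the relative error decays exponentially in $k$, uniformly in $n$. The format and the order of the cost are unchanged, and a fixed rank depending only on the curve then suffices.

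**AMS(MOS) subject classifications.** 45B05, 65F08, 65F10, 65R20.

**Key Words.** Integral equations, circulant preconditioners, hierarchical matrices, spectral equivalence.

## 1 Introduction

The optimal circulant preconditioner $c(B)$ of a matrix $B$ is the circulant matrix nearest to $B$ in the Frobenius norm, see T. Chan [7]. Let $B$ be the Galerkin matrix of the first kind integral equation of potential theory on a smooth closed curve. Its condition number grows like its size $n$, but the spectrum of $c(B)^{-1}B$ stays in a fixed positive interval, see Chan, Sun and Ng [6] and Tyrtyshnikov and Chan [16].

Since $B$ is dense, Chan, Ng and Sun [5] replace it by the matrix $A$ of the fast dense matrix method [4], in which blocks away from the diagonal are interpolated with a fixed rank $k$. They construct $c(A)$ in $O(n\log n)$ operations and iterate with $c(A)^{-1}A$. Their iteration counts do not grow with $n$, even for $k=4$. The convergence theory, however, concerns $B$. A perturbation argument in the 2-norm carries it over to $A$ only when the error is small compared with $1/n$. It is thus natural to ask which ranks make $A$ spectrally equivalent to $B$, or even positive definite.

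The standard analysis of panel clustering, which also aims at the discretization error, uses expansion orders proportional to $\log n$, see [10] and [13, Chapter 7]. Variable order methods reach linear complexity, but their order still grows in this way on the largest blocks, see Börm and Sauter [2]. Estimates uniform in $n$ are known for wavelet compression [9], which uses a different format. They are also known for hierarchical preconditioners of finite element matrices that preserve certain vectors, see Bebendorf, Bollhöfer and Bratsch [1]. The closest result to our upper bound is that of Oswald [12], who showed that multilevel splittings by piecewise constants lose a factor $\log^2n$ in $H^{-1/2}$. We know of no earlier determination of the rank needed in the present setting.

We answer the question for analytic curves, uniform parameter meshes and exactly integrated entries.

- Blockwise errors are amplified in the energy norm by at most $O(\log^{3/2}n)$. Rank $O(\log\log n)$ is therefore enough (Theorem 1 and Corollary 2).
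- Chebyshev interpolation attains the exponent $3/2$ for every fixed $k\ge4$, and it does so at both ends of the spectrum. On a uniformly parametrized circle we obtain the leading constant of the threshold rank (Theorem 2).
- Even the best approximations of a fixed rank $k\ge2$ to the blocks give an indefinite matrix for large $n$. Under a condition satisfied by all noncircular ellipses, so does interpolation of only the smooth part of the kernel, which is the arrangement used in [5] (Theorems 3 and 4).
- If the samples on block edges are adjusted so that the approximate kernel has no jumps between far blocks, a fixed rank suffices (Theorem 5).

The adjustment is the hanging node constraint of finite elements. Removal of jumps from multipole approximations was proposed by Chartier, Darrigrand and Faou [8] for a different purpose, the conservation of energy in particle dynamics.

In §2 we describe the approximations, and in §3 we prove the oscillation estimates that we need. Upper bounds are given in §4 and lower bounds in §5. The fixed rank construction is in §6.

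## 2 Fast Dense Matrix Approximations

Let $\mathbb T=\mathbb R/\mathbb Z$, with distance $d$. Let $\gamma:\mathbb T\to\mathbb R^2$ be real analytic and injective, with $\gamma'\neq0$ and $\operatorname{diam}\gamma(\mathbb T)<1$. The kernel is
$$b(s,t)=-\log|\gamma(s)-\gamma(t)|=-\log|2\sin\pi(s-t)|+b_2(s,t),$$
where $b_2$ is analytic on $\mathbb T^2$. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$. Unless stated otherwise, $C$ depends only on $\gamma$.

Let $n=k2^l$ with $k\le2^l$, so that $l\le\log_2n\le2l$. The *cells* are $\tau_\alpha=((\alpha-1)/n,\alpha/n)$, and $B_{\alpha\beta}$ is the mean of $b$ over $\tau_\alpha\times\tau_\beta$. For a vector $\mathbf x$, let $f_{\mathbf x}$ be the function equal to $nx_\alpha$ on $\tau_\alpha$. The integral operator is bounded and coercive on $H^{-1/2}$, see Hsiao and Wendland [11]. This means that
$$\mathbf x^*B\mathbf x\asymp\|\mathbf x\|_*^2:=\sum_{\omega\in\mathbb Z}\frac{|\hat f_{\mathbf x}(\omega)|^2}{1+|\omega|}.\tag{1}$$
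Put $x_0=\sum_\alpha x_\alpha$ and $u(t)=\int_0^tf_{\mathbf x}=x_0t+v(t)$. Then $v$ is periodic, and Parseval's identity gives
$$\|\mathbf x\|_*^2\asymp|x_0|^2+\iint_{\mathbb T^2}\frac{|v(s)-v(t)|^2}{d(s,t)^2}\,ds\,dt.\tag{2}$$

The arcs of *level* $j$ are the closed arcs $[i2^{-j},(i+1)2^{-j}]$. For $2\le j\le l-1$, a *far block* of level $j$ is a product $I\times J$ of two disjoint arcs of level $j$ whose parents intersect. Each $I$ has at most three such partners, and
$$2^{-j}\le d(s,t)\le4\cdot2^{-j}\qquad\text{on } I\times J.\tag{3}$$
Outside the far blocks, $d(s,t)\le4k/n$. This is the periodic form of the partition in [5]. The original form, with $[0,1]$ in place of $\mathbb T$, will be called the *cut partition* and is used only where indicated.

A *block approximation* is a real symmetric matrix $A$ that equals $B$ outside the far blocks. We set
$$E=A-B,\qquad \delta(A)=\max_{\mathbf x\ne0}\frac{|\mathbf x^*E\mathbf x|}{\mathbf x^*B\mathbf x}.$$
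Let $\Delta_1,\Delta_2$ be the forward differences in the two indices. The *error* of an $m$-by-$m$ far block is the largest of the numbers
$$|E_{\alpha\beta}|,\quad m|\Delta_1E_{\alpha\beta}|,\quad m|\Delta_2E_{\alpha\beta}|,\quad m^2|\Delta_1\Delta_2E_{\alpha\beta}|,$$
with all differences taken inside the block. Let $\varepsilon_j$ be the largest error on level $j$, and let $\varepsilon=\max_j\varepsilon_j$. If $E$ consists of the cell means of a function $e$ on a block $R$ of level $j$, the error of that block is at most
$$\|e\|_R:=\max_{p,q\in\{0,1\}}2^{-j(p+q)}\sup_R|\partial_s^p\partial_t^qe|.$$

We study three block approximations.

- The *Chebyshev scheme* replaces $b$ on each far block by its tensor interpolant at the scaled zeros of the Chebyshev polynomial $T_k$, and takes cell means.
- The *split scheme* keeps the circulant part of $B$ exactly and interpolates $b_2$, using any $k$ distinct reference nodes in $[-1,1]$.
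- The *SVD scheme* replaces each far block by its singular value decomposition truncated to rank $k$, chosen symmetrically.

Interpolated blocks have the form $P^T\Lambda P$ used in [5]. Here $\Lambda$ is the $k$-by-$k$ matrix of samples, and $P$ holds the cell means of the Lagrange polynomials and depends only on the level. Throughout, $\rho_0=3+\sqrt8$.

**Lemma 1** *Let $\Pi_\nu$, $\nu\ge2$, be tensor interpolation at $\nu$ Chebyshev zeros, or at $\nu$ Chebyshev extreme points, in each variable. There is $\rho_\gamma>1$ such that on every far block $R$ of level $j$,*
$$\|b-\Pi_\nu b\|_R\lesssim\rho_\gamma^{-\nu},\qquad\|b_2-\Pi_\nu b_2\|_R\lesssim2^{-j}\rho_\gamma^{-\nu}.$$
*For each $\rho\in(1,\rho_0)$ there are $C_\rho\ge1$ and $j_\rho$ such that $\|b-\Pi_\nu b\|_R\le C_\rho\rho^{-\nu}$ for $j\ge j_\rho$. For a uniformly parametrized circle one can take $j_\rho=2$.*

**Proof:** Use coordinates $(\xi,\zeta)\in[-1,1]^2$ in which $\xi=1$ and $\zeta=1$ are the ends of $I$ and $J$ that face each other. On small blocks,
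$$b=\text{constant}-\log(g-\xi-\zeta)+O(2^{-j}),\qquad g\in\{4,6\}.\tag{4}$$
The remainder is analytic and $O(2^{-j})$ on any fixed bounded complex neighbourhood, once $j$ is large. The Bernstein ellipse of parameter $\rho'<\rho_0$ lies in $|\operatorname{Re}\xi|<3$. Hence $b$ minus the constant, and its first derivatives, are analytic and uniformly bounded when one variable is in this ellipse and the other is in $[-1,1]$.

On the finitely many remaining blocks the same holds for some smaller ellipse. For the circle it holds for every $\rho'<\rho_0$, by (3), since $\log\sin\pi z$ is analytic for $0<\operatorname{Re}z<1$. For $b_2$ the corresponding bounds are $O(2^{-j})$.

A function analytic and bounded by 1 in the ellipse has Chebyshev coefficients at most $2\rho'^{-r}$, see [14, Chapter 8]. By aliasing, its interpolation error and the derivative of that error are $O(\nu^2\rho'^{-\nu})$. With $\Pi$ the one-dimensional operator, write
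$$1-\Pi\otimes\Pi=(1-\Pi)\otimes1+\Pi\otimes(1-\Pi).$$
The Lebesgue constant $O(\log\nu)$ and Markov's inequality cost only further powers of $\nu$. These are absorbed by decreasing $\rho'$. □

For the split scheme with arbitrary fixed nodes, subtracting a constant from $b_2$ on each block shows that $\varepsilon_j=O(2^{-j})$. The bounds for $b_2$ hold on the cut partition too.

**Lemma 2** *Write an $m$-by-$m$ far block of $B$ as $M=\sum_r\mu_r\phi_r\psi_r^T$, where $\mu_1\ge\mu_2\ge\cdots$ are the nonzero singular values of $M/m$ and the singular vectors have mean square 1. Then*
$$\|\phi_r\|_\infty+m\|\Delta\phi_r\|_\infty\lesssim(1+\log^+(1/\mu_r))^3,$$
*and likewise for $\psi_r$. The SVD scheme with $k\ge2$ has $\varepsilon\lesssim\rho_\gamma^{-k/2}$.*

**Proof:** A polynomial $p$ of degree less than $\nu$, restricted to $\{1,\dots,m\}$ and of mean square at most 4, satisfies $\|p\|_\infty\lesssim\nu$ and $m\|\Delta p\|_\infty\lesssim\nu^3$. For $m\le16\nu^2$ this follows from $\|p\|_\infty\le2\sqrt m$. For larger $m$, Markov's inequality on $[1,m]$ shows that $|p|$ is at least half its maximum at $\gtrsim m/\nu^2$ integers. This bounds the maximum, and Markov's inequality then bounds $\Delta p$.

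By Lemma 1 there is an interpolated block $M'$ of order $\nu\lesssim1+\log^+(1/\mu_r)$ whose error is at most $\mu_r$. We have
$$\phi_r=\frac{M'\psi_r}{m\mu_r}+\frac{(M-M')\psi_r}{m\mu_r}.$$
The second vector has entries at most 1 and differences at most $1/m$. The first is therefore a polynomial of the kind just considered. This proves the first assertion.

Lemma 1 also gives $\mu_r\lesssim\rho_\gamma^{-r}$ for $r\ge3$. Thus the error of the truncation is
$$\lesssim\sum_{r>k}\mu_r(1+\log^+(1/\mu_r))^6\lesssim\sum_{r>k}\mu_r^{1/2}\lesssim\rho_\gamma^{-k/2}.\qquad\square$$

## 3 Preliminary Lemmas

Let $\operatorname{osc}_I\mathbf x$ be the largest modulus of a sum of the $x_\alpha$ over consecutive cells in $I$. It equals $\max_{s,t\in I}|u(s)-u(t)|$.

**Lemma 3** *A far block $I\times J$ of level $j$ contributes at most $4\varepsilon_j\operatorname{osc}_I\mathbf x\,\operatorname{osc}_J\mathbf x$ in modulus to $\mathbf x^*E\mathbf x$.*

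**Proof:** Number the rows and columns of the block from 1 to $m$. Then
$$E_{\alpha\beta}=E_{mm}-\sum_{\alpha\le p<m}\Delta_1E_{pm}-\sum_{\beta\le q<m}\Delta_2E_{mq}+\sum_{\alpha\le p<m}\ \sum_{\beta\le q<m}\Delta_1\Delta_2E_{pq}.$$
So the block is a combination of the matrices $(1_{\alpha\le p}1_{\beta\le q})_{\alpha,\beta}$, with coefficients of total modulus at most $4\varepsilon_j$. Each of these contributes a product of two partial sums. □

The next lemma is a form of the linear bound of Callahan and Kosaraju [3] on well separated pairs. It is the step that lowers the exponent from 2 to $3/2$.

**Lemma 4** *For a finite set $S\subset\mathbb T$, the number of far blocks $I\times J$ in which both $I$ and $J$ meet $S$ is $O(|S|)$.*

**Proof:** List $S$ as $s_1,s_2,\dots$, always choosing next a point farthest from those already chosen. Let $r_i$ be the distance from $s_i$ to its predecessors, with $r_1=\infty$. The $r_i$ are nonincreasing.

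Consider a block of side $h$, with $s\in I\cap S$ and $t\in J\cap S$. Every point of $S$ is within $h/4$ of some $s_i$ with $r_i>h/4$. Choose such points for $s$ and for $t$. By (3) they are distinct and at most $5h$ apart. The later of the two has $h/4<r_i\le5h$ and lies within $5h$ of $I$. Charge the block to this point. Each point is charged on boundedly many levels, and boundedly often on each. □

**Corollary 1** *Let $a:S\to[0,\infty)$, and let $G(I)$ be the maximum of $a$ on $S\cap I$, or 0 if this set is empty. Then, summing over all far blocks,*
$$\sum_{I\times J}G(I)G(J)\lesssim\sqrt l\,\sum_{s\in S}a(s)^2.$$

**Proof:** Apply Lemma 4 to $\{s:a(s)^2>\theta\}$ and integrate over $\theta>0$. This gives $\sum\min\{G(I),G(J)\}^2\lesssim\sum a^2$. Summing level by level gives $\sum\max\{G(I),G(J)\}^2\lesssim l\sum a^2$. The Cauchy–Schwarz inequality completes the proof. □

**Lemma 5** *For every $\mathbf x$ and every $j\le l$,*
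$$\sum_{I\text{ of level }j}(\operatorname{osc}_I\mathbf x)^2\lesssim l\,\|\mathbf x\|_*^2,\qquad\sum_{I\times J\text{ far}}\operatorname{osc}_I\mathbf x\,\operatorname{osc}_J\mathbf x\lesssim l^{3/2}\|\mathbf x\|_*^2.$$

**Proof:** Continue the dyadic subdivision of $[0,1]$ down to single cells, splitting $m$ cells into $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. The resulting tree has depth at most $2l$, and each child has between $1/3$ and $2/3$ of the length of its parent. For an interval $Q$ of the tree, put
$$\sigma_Q^2=|Q|^{-2}\iint_{Q\times Q}|u(s)-u(t)|^2\,ds\,dt.$$
Since $\sum_{Q\ni s,t}|Q|^{-2}\lesssim|s-t|^{-2}$, it follows from (2) that $\sum_Q\sigma_Q^2\lesssim\|\mathbf x\|_*^2$.

By the Cauchy–Schwarz inequality, the means of $u$ over $Q$ and over a child of $Q$ differ by at most $\sqrt3\sigma_Q$. On a cell $Q$, the linear function $u$ differs from its mean by at most $\sqrt3\sigma_Q$. Let $M_r(I)$ be the largest $\sigma_Q$ with $Q\subset I$ of depth $r$, or 0 if there is none. Telescoping gives
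$$\operatorname{osc}_I\mathbf x\le2\sqrt3\sum_{r=0}^{2l}M_r(I).$$
The first assertion follows by the Cauchy–Schwarz inequality.

For the second, fix $r,r'$. Give the midpoint of each $Q$ of depth $r$ or $r'$ the weight $\sigma_Q$, keeping the larger weight if two midpoints coincide. Corollary 1 yields
$$\sum_{I\times J}M_r(I)M_{r'}(J)\lesssim\sqrt l\sum_{Q\text{ of depth }r\text{ or }r'}\sigma_Q^2.$$
When we sum over $r,r'$, each $Q$ occurs $O(l)$ times. □

## 4 Spectral Equivalence

The eigenvalue of $c(M)$ at the Fourier vector $\mathbf e_\omega=(e^{2\pi i\omega\alpha/n})_\alpha$ is $\mathbf e_\omega^*M\mathbf e_\omega/n$, see [15]. Thus $c(\cdot)$ is linear and preserves the order of Hermitian matrices. Since $\|\cdot\|_*^2$ is the quadratic form of a circulant matrix, (1) implies
$$\mathbf x^*c(B)\mathbf x\asymp\mathbf x^*B\mathbf x.\tag{5}$$
If $\delta(A)\le1/2$, then $B/2\le A\le3B/2$, and the same inequalities hold for $c(A)$ and $c(B)$. In that case the spectrum of $c(A)^{-1}A$ lies in a positive interval that depends only on $\gamma$. The lemmas of §3 now give our main upper bound.

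**Theorem 1** *Every block approximation satisfies*
$$\delta(A)\lesssim l^{3/2}\varepsilon,\qquad\delta(A)\lesssim l\sum_j\varepsilon_j,\qquad|\mathbf x^*(c(A)-c(B))\mathbf x|\lesssim\varepsilon\,\mathbf x^*c(B)\mathbf x.$$
*The last two bounds also hold for the cut partition.*

**Proof:** The first two bounds follow from Lemma 3, Lemma 5 and (1). The second uses only the first part of Lemma 5 and the fact that each arc has at most three partners.

It suffices to check the third bound at $\mathbf x=\mathbf e_\omega$ with $|\omega|\le n/2$. On level $j$ we have $\operatorname{osc}_I\mathbf e_\omega\lesssim n\min\{2^{-j},(1+|\omega|)^{-1}\}$. Hence Lemma 3 gives
$$|\mathbf e_\omega^*E\mathbf e_\omega|\lesssim\varepsilon n^2\sum_j2^j\min\{2^{-j},(1+|\omega|)^{-1}\}^2\lesssim\frac{\varepsilon n^2}{1+|\omega|}.$$
Since $|\hat f_{\mathbf e_\omega}(\omega)|\ge2n/\pi$, this is $\lesssim\varepsilon\,\mathbf e_\omega^*B\mathbf e_\omega$ by (1). □

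Put
$$K_0=\frac{3}{2\log\rho_0}=0.85\ldots,$$
and note that $\log l=\log\log n+O(1)$. Inserting Lemmas 1 and 2 into Theorem 1, we obtain the following.

**Corollary 2** *There is $K=K(\gamma)$ such that $\delta(A)\to0$ as $l\to\infty$ with $k\ge K\log l$. This holds for the Chebyshev scheme, the SVD scheme, and the split scheme with Chebyshev nodes. For the Chebyshev scheme on a uniformly parametrized circle, every $K>K_0$ will do.*

The third bound of Theorem 1 contains no power of $l$. Once $\varepsilon$ is below a constant depending on $\gamma$, the preconditioner $c(A)$ is therefore spectrally equivalent to $B$ for all $n$. In that case the growth rates found next for the extreme eigenvalues of $B^{-1}A$ also hold for $c(A)^{-1}A$.

## 5 Loss of Positive Definiteness

We construct vectors that detect the jumps of $E$ between blocks. For $2\le j\le l$ and $p$ a multiple of $2^{-j}$, the *dipole* $\mathbf z_{p,j}$ is the vector whose function $f$ equals $2^j$ on $(p,p+2^{-j})$, $-2^j$ on $(p-2^{-j},p)$, and 0 elsewhere. In this section $l$ is large. We put
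$$\mathcal I=\{i:l/6\le i\le l/3\},\qquad\mathcal J=\{j:2l/3\le j\le l\},\qquad\mathbf x_p=\sum_{j\in\mathcal J}\mathbf z_{p,j},$$
where, in the definition of $\mathbf x_p$, the point $p$ is a multiple of $2^{-\lfloor l/2\rfloor}$.

**Lemma 6** *We have $\|\sum a_{p,j}\mathbf z_{p,j}\|_*^2\lesssim\sum|a_{p,j}|^2$. Moreover,*
$$|\mathbf x_p^TE\mathbf x_p|\lesssim l\sum_{j\ge l/2}\varepsilon_j.$$

**Proof:** The function belonging to $\sum_pa_{p,j}\mathbf z_{p,j}$ is the derivative of a combination $v_j$ of hat functions of level $j$. With $a_j^2=\sum_p|a_{p,j}|^2$, we have $\|v_j\|_{L^2}\lesssim2^{-j/2}a_j$ and $\|v_j'\|_{L^2}\lesssim2^{j/2}a_j$. For $j\le j'$ it follows that
$$\sum_\omega|\omega||\hat v_j(\omega)||\hat v_{j'}(\omega)|\lesssim2^{-(j'-j)/2}a_ja_{j'}.$$
Summation proves the first assertion.

The function belonging to $\mathbf x_p$ is supported within $2^{-2l/3}$ of $p$. By (3), only levels $j\ge l/2$ contribute to $\mathbf x_p^TE\mathbf x_p$. This function is also bounded by $2/d(t,p)$. So an arc of level $j$ at distance $r2^{-j}$ from $p$, with $r\ge1$, has oscillation at most $2/r$. The two arcs containing $p$ have oscillation at most $l$, and a far block involves at most one of them. By Lemma 3, level $j$ contributes $O(l\varepsilon_j)$. □

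For fixed $p\in(0,1)$, the same proof applies to the cut partition. In each theorem below we find real vectors $\mathbf y_\pm$ and a number $H>0$ such that
$$\|\mathbf y_\pm\|_*^2\lesssim l,\qquad\pm\,\mathbf y_\pm^TE\mathbf y_\pm\gtrsim Hl.\tag{6}$$
By (1), it then follows that $1-\lambda_{\min}(B^{-1}A)\gtrsim H$ and $\lambda_{\max}(B^{-1}A)-1\gtrsim H$.

For the Chebyshev scheme we need to know that the errors of four blocks do not cancel at their common corner. Let $r_g(\xi,\zeta)$ be the tensor interpolant of $-\log(g-\xi-\zeta)$ at the zeros of $T_k$, minus the function itself.

**Lemma 7** *For $k\ge4$,*
$$w:=2r_4(1,-1)-r_4(1,1)-r_6(-1,-1)\ \ge\ w_0:=\frac{\rho_0^{-k}}{2k}.$$

**Proof:** For $\theta>0$, let $R_\pm(\theta)$ be the value at $\xi=\pm1$ of $e^{\theta\xi}$ minus its interpolant. All divided differences of $e^{\theta\xi}$ are positive and increase with the nodes. Since $|T_k(\pm1)|=1$, we get $|R_-|\le R_+$. Now evaluate at $\xi=2$ the Newton expansion whose nodes are the zeros of $T_k$ followed by 1. All its terms are positive, and one of them is $R_+T_k(2)$. Hence
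$$|R_-|\le R_+\le e^{2\theta}/T_k(2).\tag{7}$$

The interpolation error of $1/(y-\xi)$ is $T_k(\xi)/(T_k(y)(y-\xi))$. Therefore, for $z>1$,
$$D_\pm(z):=\int_0^\infty e^{-z\theta}R_\pm\frac{d\theta}\theta=\int_z^\infty\frac{(\pm1)^k\,dy}{T_k(y)(y\mp1)}.$$
From $-\log z=\int_0^\infty(e^{-z\theta}-e^{-\theta})\,d\theta/\theta$ we obtain
$$w=2[D_+(3)-D_-(3)+D_-(7)-D_+(5)]+\int_0^\infty e^{-4\theta}(2R_+R_--R_+^2-e^{-2\theta}R_-^2)\frac{d\theta}\theta.$$
By (7), the last integral is at least $-4D_+(2)/T_k(2)$. The substitution $y=\cosh t$ gives
$$D_+(3)-D_-(3)+D_-(7)\ge\int_3^\infty\frac{2\,dy}{T_k(y)(y^2-1)}\ge\frac{8\rho_0^{-k-1}}{(k+1)(1+\rho_0^{-2k})}\ge1.09\,\frac{\rho_0^{-k}}k.$$

Since $T_k(y)/y^k$ increases for $y>1$, we have $D_+(z)\le z/((z-1)kT_k(z))$. Also $T_k(z)\ge\frac12(z+\sqrt{z^2-1})^k$. For $k\ge4$ these bounds give
$$D_+(5)\le\frac{2.5\,(5+\sqrt{24})^{-k}}k\le0.31\,\frac{\rho_0^{-k}}k,\qquad\frac{D_+(2)}{T_k(2)}\le\frac{8(2+\sqrt3)^{-2k}}k\le0.25\,\frac{\rho_0^{-k}}k.$$
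Thus $k\rho_0^kw\ge2(1.09-0.31)-1>1/2$. □

**Theorem 2** *Let $A$ come from the Chebyshev scheme.*

*(i) For fixed $k\ge4$, both $-\lambda_{\min}(B^{-1}A)$ and $\lambda_{\max}(B^{-1}A)$ are of exact order $l^{3/2}$ as $l\to\infty$.*

*(ii) For every $K<K_0$ there is $l_0=l_0(\gamma,K)$ such that $A$ is indefinite whenever $l\ge l_0$ and $4\le k\le K\log l$.*

**Proof:** Fix $0<K<K_0$, and let $4\le k\le K\log l$. Take $\rho<\rho_0$, to be chosen below, and put $\eta=C_\rho\rho^{-k}\ge w_0$. Let
$$\mathbf x=\mathbf x_0,\qquad\mathbf y=\sum_{i\in\mathcal I}\mathbf x_{2^{-i}}.$$
By Lemma 6, $\|\mathbf x\|_*^2\lesssim l$ and $\|\mathbf y\|_*^2\lesssim l^2$. Both vectors are supported in one arc of length $2\cdot2^{-l/6}$. Hence only blocks of level at least $l/6-1$ matter, and their errors are at most $\eta$. Lemmas 3, 5 and 6 give
$$|\mathbf x^TE\mathbf x|\lesssim\eta l^2,\qquad|\mathbf y^TE\mathbf y|\lesssim\eta l^{7/2}.$$

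Let $h=2^{-i}$ with $i\in\mathcal I$. The four far blocks meeting at $(0,h)$ are
$$[0,\tfrac h2]\times[h,\tfrac{3h}2],\quad[-\tfrac h2,0]\times[\tfrac h2,h],\quad[-h,0]\times[h,2h],\quad[0,\tfrac h4]\times[\tfrac{3h}4,h].$$
By (4), their kernel errors at this point are $r_4(-1,1)$, $r_4(1,-1)$, $r_4(1,1)$ and $r_6(-1,-1)$, up to $O(2^{-i}\log^2k)$. For $j,j'\in\mathcal J$, the number $\mathbf z_{0,j}^TE\mathbf z_{h,j'}$ is the sum, with signs $+,+,-,-$, of the means of these errors over four rectangles of size $2^{-j}\times2^{-j'}$ at the corner. Since $r_4$ is symmetric,
$$\mathbf z_{0,j}^TE\mathbf z_{h,j'}=w+O(2^{-l/6}\log^2k)+O(\eta2^{-l/3}).$$
As $w_0$ is bounded below by a negative power of $l$, this is at least $w_0/2$ for large $l$. Summing over $i,j,j'$ gives $\mathbf x^TE\mathbf y\gtrsim w_0l^3$.

Set $\mathbf y_\pm=\mathbf x\pm\theta(w_0/\eta)l^{-1/2}\mathbf y$, where $\theta>0$ is a sufficiently small constant. Then $\|\mathbf y_\pm\|_*^2\lesssim l$, and there are positive constants $C_1,C_2$ such that
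$$\pm\,\mathbf y_\pm^TE\mathbf y_\pm\ge C_1\frac{w_0^2}\eta\,l^{5/2}-C_2\eta l^2.$$
Choose $\rho$ so close to $\rho_0$ that $2K\log(\rho_0/\rho)<1/2$ and $K\log(\rho_0^2/\rho)<3/2$. The first condition makes the second term negligible compared with the first. So (6) holds with
$$H=\frac{w_0^2}\eta\,l^{3/2}=\frac{l^{3/2}}{4k^2C_\rho}\Big(\frac\rho{\rho_0^2}\Big)^k.$$
By the second condition, $H\to\infty$ uniformly for $4\le k\le K\log l$. This proves (ii) and the lower bounds in (i). The upper bounds follow from Theorem 1. □

Thus the exponent $3/2$ in Theorem 1 and the constant $K_0$ in Corollary 2 are both sharp. The next result shows that optimal approximation of the individual blocks does not prevent the loss of definiteness.

**Theorem 3** *Fix $k\ge2$ and let $A$ come from the SVD scheme. There is $C=C(\gamma,k)>0$ such that $\lambda_{\min}(B^{-1}A)\le-Cl$ and $\lambda_{\max}(B^{-1}A)\ge Cl$ for all large $l$.*

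**Proof:** Constants may now depend on $k$. For $i\in\mathcal I$ and $h=2^{-i}$, consider the blocks $[0,h/2]\times[h,3h/2]$ and $[-h,0]\times[h,2h]$. We use the notation of Lemma 2 for either of them. All limits are as $l\to\infty$, uniformly in $i$.

By (4), the block is a constant tending to infinity, plus a step kernel converging uniformly to $-\log(4-\xi-\zeta)$. The latter kernel has infinite rank. A rank one change shifts the index of a singular value by at most one, so $\mu_k$ is bounded away from zero. By Lemma 2, the vectors $\phi_1,\dots,\phi_k$ are uniformly bounded. Since $\mu_1\to\infty$, the identity $\phi_1=M\psi_1/(m\mu_1)$ shows that $\phi_1\to1$ uniformly, after a choice of sign. By orthogonality, the means of $\phi_2,\dots,\phi_k$ tend to zero.

Row $\alpha$ of the truncated block is the average over $\alpha'$ of the rows $\alpha'$ of $M$, with weights $\sum_{r\le k}\phi_r(\alpha)\phi_r(\alpha')$. These weights are bounded and their mean tends to 1. Let $\mathbf g^T$ be row 1 of $A$ minus row $n$ of $A$. For a dipole $\mathbf z$ supported in $[h,3h/2]$, it follows that
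$$\mathbf g^T\mathbf z=\int\!\!\int_{-1}^{1/2}b(h\sigma,t)\,W(\sigma)f_{\mathbf z}(t)\,d\sigma\,dt,\tag{8}$$
where $W=W_{l,i}$ is uniformly bounded and $\int_0^{1/2}W\to1$.

We claim that there is an integer $N$ such that, for all large $l$ and each $i\in\mathcal I$, some dipole $\mathbf z^{(i)}$ of level at most $i+N$ and supported in $[h,3h/2]$ has $|\mathbf g^T\mathbf z^{(i)}|\ge1/N$. Suppose not. Take counterexamples with $N,l\to\infty$, along which $W$ converges weakly in $L^2$ to some $W_\infty$. Dipoles annihilate constants, so (8) shows that
$$F(t)=\int_{-1}^{1/2}\log(t-\sigma)W_\infty(\sigma)\,d\sigma$$
has equal means on any two adjacent dyadic intervals of equal length in $[1,3/2]$. Hence $F$ is constant there. Then $\int W_\infty(\sigma)(t-\sigma)^{-1}d\sigma$ vanishes for all complex $t\notin[-1,1/2]$. All moments of $W_\infty$ are therefore zero, which contradicts $\int_0^{1/2}W_\infty=1$. The claim follows.

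Let $\mathbf y=\sum_{i\in\mathcal I}\pm\mathbf z^{(i)}$, with signs that make each term of $\mathbf g^T\mathbf y$ positive. On $[h,3h/2]$, rows 1 and $n$ of $B$ differ by $O(2^i/n)$. Also $\varepsilon\lesssim1$. Hence $\mathbf z_{0,j}^TE\mathbf z^{(i)}=\mathbf g^T\mathbf z^{(i)}+o(1)$ for $j\in\mathcal J$, and so $\mathbf x_0^TE\mathbf y\gtrsim l^2$.

The dipoles in $\mathbf y$ have disjoint supports. Thus every oscillation of $\mathbf y$ is at most 2, and $|f_{\mathbf y}(t)|\lesssim1/d(t,0)$. On each level the squared oscillations have a bounded sum, and Lemma 3 gives $|\mathbf y^TE\mathbf y|\lesssim l$. By Lemma 6, $\|\mathbf y\|_*^2\lesssim l$ and $|\mathbf x_0^TE\mathbf x_0|\lesssim l^2$. For a sufficiently large constant $\theta$, the vectors $\mathbf x_0\pm\theta\mathbf y$ therefore satisfy (6) with $H=l$. □

**Theorem 4** *Fix $k\ge1$ and the reference nodes, and let $A$ come from the split scheme on either partition. Suppose that $\partial_t^kb_2(s,t)$ does not vanish identically on the diagonal $s=t$. Then there is $C>0$, depending on $\gamma$ and the nodes, such that $\lambda_{\min}(B^{-1}A)\le-C\sqrt l$ and $\lambda_{\max}(B^{-1}A)\ge C\sqrt l$ for all large $l$.*

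**Proof:** Choose a dyadic point $p\in(0,1)$ with $\partial_t^kb_2(p,p)\ne0$, and a small fixed $h=2^{-i}$ such that $p$ is a multiple of $2h$. Along $s=p$, the far block $[p-h,p]\times[p+h,p+2h]$ borders two blocks of half its size. Both have first factor $[p,p+h/2]$.

Let $\varphi(t)$ be the value at $p$ of the interpolant of $b_2(\cdot,t)$ on that interval. For small $h$, $\varphi^{(k)}$ has no zero on $[p+h,p+2h]$. The traces of the two smaller blocks interpolate $\varphi$ at sets of nodes that are translates of each other. Their coefficients of $t^{k-1}$ are divided differences of $\varphi$, which are strictly monotone under translation. The two traces are thus different polynomials, and they cannot both equal the trace of the larger block.

Consequently, the jump of the approximate kernel across $s=p$ has nonzero mean over some dyadic arc $J'$ that does not depend on $l$. Define $\mathbf y$ by $f_{\mathbf y}=\pm1_{J'}$, with the sign of this mean. Then $\mathbf x_p^TE\mathbf y\gtrsim l$, while $\|\mathbf y\|_*$ and $|\mathbf y^TE\mathbf y|$ are bounded. Since $\varepsilon_j=O(2^{-j})$, Lemma 6 gives $\mathbf x_p^TE\mathbf x_p\to0$. The vectors $\mathbf x_p\pm\sqrt l\,\mathbf y$ satisfy (6) with $H=\sqrt l$. □

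For a noncircular ellipse in its usual parametrization, $b_2$ is a nonconstant periodic function of $s+t$, so the hypothesis holds for every $k$. The proof also applies when the matrix entries belonging to $b_2$ are interpolated at evenly spaced indices. We then still have $\varepsilon_j=O(2^{-j})$, and on the three fixed blocks used above the entries change by $o(1)$.

These theorems do not conflict with the experiments in [5]. By Theorem 1, definiteness cannot be lost until $\log n\gtrsim\varepsilon^{-2/3}$.

## 6 Construction of a Spectrally Equivalent Matrix of Fixed Rank

Each lower bound in §5 comes from jumps between blocks. We first show that no logarithm appears when such jumps are absent. In the next lemma, differences are taken cyclically over the whole matrix, and $d_{\alpha\beta}$ is one plus the cyclic distance between $\alpha$ and $\beta$.

**Lemma 8** *Let $E$ be real symmetric, with $|E_{\alpha\beta}|\le\eta$, $|\Delta_1E_{\alpha\beta}|\le\eta/d_{\alpha\beta}$ and $|\Delta_1\Delta_2E_{\alpha\beta}|\le\eta/d_{\alpha\beta}^2$ for all $\alpha,\beta$. Then $|\mathbf x^*E\mathbf x|\lesssim\eta\|\mathbf x\|_*^2$.*

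**Proof:** We may take $\mathbf x$ real. Write $\mathbf x=x_0\mathbf 1/n+\mathbf x'$, where $x'_\alpha=v_\alpha-v_{\alpha-1}$ and $v_\alpha=v(\alpha/n)$. For $s\in\tau_\alpha$ and $t\in\tau_\beta$ we have
$$|v_\alpha-v_\beta|\le|v(s)-v(t)|+|x'_\alpha|+|x'_\beta|,\qquad d(s,t)\le d_{\alpha\beta}/n.$$
The part of the integral in (2) over $\tau_\alpha\times\tau_\alpha$ equals $|x'_\alpha|^2$. Averaging over pairs of cells therefore gives
$$V^2:=\sum_{\alpha,\beta}\frac{(v_\alpha-v_\beta)^2}{d_{\alpha\beta}^2}\lesssim\|\mathbf x\|_*^2.$$

The column sums of $\Delta_1E$ vanish, as do the row and column sums of $\Delta_1\Delta_2E$. Summation by parts gives
$$|\mathbf x'^TE\mathbf x'|=\frac12\Big|\sum_{\alpha,\beta}(v_\alpha-v_\beta)^2\Delta_1\Delta_2E_{\alpha\beta}\Big|\le\frac\eta2V^2$$
and, by the Cauchy–Schwarz inequality,
$$\frac1n|\mathbf x'^TE\mathbf 1|=\frac1n\Big|\sum_{\alpha,\beta}(v_\alpha-v_\beta)\Delta_1E_{\alpha\beta}\Big|\le\eta V.$$
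Finally, $|\mathbf 1^TE\mathbf 1|\le\eta n^2$. □

We need one property of the partition. *If $R$ is a far block of level $j\le l-2$, then every dyadic square of level $j+1$ that shares a segment with $R$ lies in a far block.* Otherwise the two arcs of that square would intersect, so that $d\le2^{-j}$ on it. By (3), $d$ would then be constant on a horizontal or vertical segment, which is impossible.

It follows that the levels of far blocks sharing a segment differ by at most one. Call an edge of a far block *divided* if a smaller far block lies across it. Each half of a divided edge is then an edge of a far block of the next level. The relative interiors of distinct divided edges are disjoint.

The *continuous scheme* uses the $k\ge2$ Chebyshev extreme points, which include $\pm1$. It is defined in two steps.

1. In the relative interior of a divided edge of a block $R$, let $b^\circ$ be the tensor interpolant of $b$ on $R$. At all other points let $b^\circ=b$.
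2. On each far block, interpolate $b^\circ$ and take cell means.

Thus only entries in the first and last rows and columns of the sampling matrices $\Lambda$ differ from samples of $b$.

**Theorem 5** *The continuous scheme satisfies*
$$\delta(A)\lesssim k^7\rho_\gamma^{-k},$$
*uniformly in $n$. The same holds if the scheme is applied to $b_2$ and the circulant part is kept exactly. In particular, there is $k_0=k_0(\gamma)$ such that, for $k\ge k_0$, the matrix $A$ is positive definite and the spectrum of $c(A)^{-1}A$ lies in a positive interval independent of $n$ and $k$.*

**Proof:** We first show that the approximate kernel $a$ is continuous on the union of the far blocks. On an edge shared by two blocks of the same level, both traces interpolate the same $k$ values, so they agree.

Now let $L$ be a divided edge of a block $R$ of level $j$. Suppose that an endpoint of $L$ were interior to an edge of another far block $R'$. The endpoint is a grid point of level $j$, so $R'$ has level at most $j-1$. If the two edges are collinear, then $R'$ lies across all of $L$, and $L$ is not divided. If they are perpendicular, then $R'$ shares a segment with a block of level $j+1$ across $L$. Both cases are impossible.

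Hence $b^\circ=b$ at the endpoints of $L$, which are interpolation nodes of $R$. So $b^\circ$ is a single polynomial of degree less than $k$ on the closed edge $L$, and all three blocks along $L$ reproduce it. Since every block also takes the value $b^\circ$ at its vertices, $a$ is continuous.

By Lemma 1, $|b^\circ-b|\lesssim\rho_\gamma^{-k}$. The Lebesgue constant and Markov's inequality then show that $e=a-b$ satisfies $\|e\|_R\lesssim\eta':=k^5\rho_\gamma^{-k}$ on each far block. By (3),
$$|\partial_se|\lesssim\eta'/d(s,t),\qquad|\partial_s\partial_te|\lesssim\eta'/d(s,t)^2$$
inside the blocks.

If $d_{\alpha\beta}\ge10k$, the cells involved in the differences at $(\alpha,\beta)$ lie in far blocks, and $d(s,t)\asymp d_{\alpha\beta}/n$ on them. Because $e$ is continuous, its differences are the integrals of these derivatives, even across block boundaries. Thus $|\Delta_1E_{\alpha\beta}|\lesssim\eta'/d_{\alpha\beta}$ and $|\Delta_1\Delta_2E_{\alpha\beta}|\lesssim\eta'/d_{\alpha\beta}^2$. If $d_{\alpha\beta}<10k$, we use only that the entries of $E$ are $O(\eta')$. Lemma 8 now applies with $\eta\lesssim k^2\eta'$, and (1) gives the bound on $\delta(A)$.

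The proof for $b_2$ is identical. The last assertion follows from (5) once $\delta(A)\le1/2$. □

There are $O(n/k)$ far blocks, and the modified samples cost $O(k^2)$ operations per block. The blocks still have the form $P^T\Lambda P$. On each level they lie on the four block diagonals used in [5], continued cyclically. For fixed $k$, the storage is therefore $O(n)$, and the algorithms of [4, 5] give $A\mathbf x$ and $c(A)$ in $O(n\log n)$ operations.

If $B\mathbf x=A\mathbf y$ and $\delta=\delta(A)<1$, then $B(\mathbf x-\mathbf y)=E\mathbf y$. Hence, in the energy norm,
$$\|\mathbf x-\mathbf y\|_B\le\frac\delta{1-\delta}\,\|\mathbf x\|_B.$$
Any prescribed relative accuracy is thus reached with a rank and a number of preconditioned conjugate gradient iterations that are both independent of $n$. Given the entries of $B$ outside the far blocks, the total cost is $O(n\log n)$ operations.
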